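# Representatives That Preserve All Submodel Likelihoods: A Sharp Threshold and Data Reconstruction for Logistic Regression with Independent Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Representative approaches replace a massive dataset with a few weighted synthetic points and compare candidate models on those points. For linear regression with $p$ covariates, $p+2$ points reproduce the AIC and BIC of all $2^p$ submodels. We show that logistic regression behaves differently, even for typical data from a correctly specified model. Suppose that $N$ observations have $p=N^{o(1)}$ independent Gaussian covariates, that the signal strength is bounded, and that there are $s$ nonzero slopes, each of order at least $s^{-1/2}$. Then the smallest number of representatives that reproduces every maximized log-likelihood is $\min\{2^s,N\}N^{o_P(1)}$, at every tolerance between $1$ and $N^{1/2-\delta}$. Compression by a power of $N$ therefore stops at $s=\log_2N$. The lower bound allows arbitrary real-valued representatives computed from the full data. If at least $C\log N$ covariates share a common coefficient and carry a fixed amount of signal, more is true. The maximized log-likelihoods of $N^{1+\varepsilon}$ random submodels, each known within $N^{1/2-\delta}$, determine these covariates for most observations, up to order, sign and a small relative error. The results are asymptotic, and the reconstruction uses exhaustive search.

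**Keywords:** big data; logistic regression; information criterion; representative approach; variable selection; reconstruction

## 1. Introduction

Fitting a generalized linear model to a massive dataset is expensive, and variable selection multiplies the expense by the number of candidate models. Subsampling [1] and divide-and-conquer methods [2] reduce the cost of each fit. Data squashing [3] and the representative approach [4,5] replace the data with a small set of weighted synthetic points, which can then be analyzed without the raw records.

Zheng, Li and Yang [6] brought representatives to model selection. Their variable selection procedure (Section S4 of their Supplementary Materials) screens candidate models on a single set of mean representatives, which in their experience tends to keep the order of the likelihoods. A finer search then uses response-aided score-matching representatives (RASMR), rebuilt from the full data for each model. Their convergence theorems let the data blocks shrink and do not say how many representatives are needed. This leaves a basic question: can one small set of representatives, constructed as well as possible, supply the AIC and BIC of every submodel?

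For linear regression the answer is yes. The $p+2$ rows of the triangular factor of the data matrix reproduce every residual sum of squares. For logistic regression, polynomial approximations give short approximate summaries in low dimension [7]. On the negative side, Munteanu et al. [8] and Dexter et al. [9] proved space lower bounds, and Jenkinson Alvarez [10] ruled out exact continuous summaries of fixed dimension. These lower bounds use specially constructed data and rely on arbitrary parameter queries or on further observations. They do not cover ordinary random data when only the maximized likelihoods of submodels are wanted.

In this paper, we answer the question for logistic regression with Gaussian covariates and bounded signal strength, with $p\le N^{1/10}$. There are three main results.

1. For any covariance matrix, a list of $M\ge N^\varepsilon$ models whose population fits are nondegenerate and well separated requires $\min\{M,N\}N^{-o(1)}$ bits. Up to a factor $p^2$, it requires as many real-valued representatives (Theorem 1).
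2. Suppose that there are $p=N^{o(1)}$ independent covariates, of which $s$ are active with coefficients of order at least $s^{-1/2}$. Then the optimal number of representatives for all submodels is $\min\{2^s,N\}N^{o_P(1)}$ (Theorem 3).
3. Suppose that the covariates are independent and that $s\ge C\log N$ of them have a common coefficient of order $s^{-1/2}$. Then the likelihood values of $sN^{1+\varepsilon}$ random submodels approximately determine most individual records of these covariates, up to sign (Theorem 4). Representatives that preserve those values therefore disclose the records.

The closest earlier work comes from sketching and privacy. Liberty et al. [11] showed that sampling is essentially optimal for itemset frequencies in the worst case. Dinur and Nissim [12] introduced reconstruction from answers with error $o(\sqrt N)$, and Kasiviswanathan et al. [13] extended it to released regression coefficients. Those attacks recover one secret bit per record when the other attributes are known. In Theorem 4 no attribute is known, and each model releases a single number. Our proofs borrow three ideas: the correlation argument behind tracing attacks [14], the use of complex singularities to identify sigmoidal ridge functions [15], and the counting of sign patterns [16]. Our upper bound is moment matching in the spirit of [3,7].

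Section 2 sets up the problem. Section 3 determines the number of representatives, and Section 4 treats reconstruction and rankings. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Representatives and Likelihood Tables

### 2.1. The Model and Its Submodels

Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(\mathbf x,Y)$. Write $\mathbf X=(1,\mathbf x^T)^T$ and $G(\eta)=e^\eta/(1+e^\eta)$. For $\boldsymbol\beta\in\mathbb R^{p+1}$, let $\|\boldsymbol\beta\|^2=E(\mathbf X^T\boldsymbol\beta)^2$. The following assumption holds throughout, with a fixed $R\ge1$.

**(A)** $\mathbf x\sim N_p(\mathbf 0,\Sigma)$ with $\Sigma$ positive definite, $P(Y=1\mid\mathbf x)=G(\mathbf X^T\boldsymbol\beta^*)$, $\|\boldsymbol\beta^*\|\le R$, and $p\le N^{1/10}$.

The quantities $p$, $\Sigma$ and $\boldsymbol\beta^*$ may change with $N$. The log-likelihood is

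$$l(\boldsymbol\beta)=\sum_{i=1}^N\ell(y_i,\mathbf X_i^T\boldsymbol\beta),\qquad \ell(y,\eta)=y\eta-\log(1+e^\eta).$$

A model is a subset $V\subseteq\{1,\dots,p\}$. Its parameter space $\mathcal B_V$ contains the intercept and the slopes in $V$. Let

$$L(V)=\sup_{\boldsymbol\beta\in\mathcal B_V}l(\boldsymbol\beta).$$

The AIC and BIC of $V$ are $-2L(V)$ plus known penalties. Let $\boldsymbol\beta_V$ maximize $E\ell(Y,\mathbf X^T\boldsymbol\beta)$ over $\mathcal B_V$, and call $\eta_V=\mathbf X^T\boldsymbol\beta_V$ the *population fit* of $V$.

Given a list $\mathcal M$ of models, a *table* is a function $t:\mathcal M\to\mathbb R$. It is *$\tau$-accurate* if $|t(V)-L(V)|\le\tau$ for all $V\in\mathcal M$. We fix $\delta\in(0,1/4]$ and put

$$\tau_N=N^{1/2-\delta},\qquad q=p+\log N.$$

"With high probability" means with probability tending to one as $N\to\infty$.

### 2.2. Representatives and Codes

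A set of $K$ *representatives* consists of triples $(n_k,\tilde{\mathbf X}_k,\tilde y_k)$ with $n_k\ge0$, $\sum_kn_k=N$, $\tilde{\mathbf X}_k\in\mathbb R^{p+1}$ and $\tilde y_k\in[0,1]$. Its table is

$$\tilde L(V)=\sup_{\boldsymbol\beta\in\mathcal B_V}\tilde l(\boldsymbol\beta),\qquad \tilde l(\boldsymbol\beta)=\sum_{k=1}^Kn_k\,\ell(\tilde y_k,\tilde{\mathbf X}_k^T\boldsymbol\beta).$$

Let $K(\mathcal M,\tau)$ be the smallest $K$ for which some such table is $\tau$-accurate. Clearly $K(\mathcal M,\tau)\le N$. The representatives may depend on all the data and on $\boldsymbol\beta^*$. They need not come from a partition, lie near the data, or have finite precision.

We also consider summaries of arbitrary form. A *$b$-bit code* is a nonrandom set of at most $2^b$ tables. If a method stores $b$ bits and answers every query from them, then its possible tables form such a code.

## 3. The Number of Representatives

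### 3.1. A Lower Bound for Separated Models

Our first theorem says that separated models cannot substantially share a summary, however much their variables overlap.

**Theorem 1.** *Assume (A), and fix $a_0>0$ and $\varepsilon\in(0,1)$. Let $\mathcal M$ be a nonrandom list of $M\ge N^\varepsilon$ models such that*

$$\operatorname{sd}(\eta_V)\ge a_0,\qquad \operatorname{sd}(\eta_V-\eta_{V'})\ge\theta_N\qquad\text{for distinct }V,V'\in\mathcal M,$$

*where $\theta_N\sqrt{\log N}\to\infty$. Put $b_N=\min\{M,N\}N^{-\varepsilon}$.*

*(a) For any sequence of $b_N$-bit codes, the probability that the code contains a $\tau_N$-accurate table tends to zero.*

*(b) With high probability, $K(\mathcal M,\tau_N)\ge b_N/p^2$.*

**Remark 1.** The exponent $1/2$ in $\tau_N$ cannot be raised in part (a) when $p=N^{o(1)}$. By Lemma A1 and sub-Gaussian concentration, the single nonrandom table $N\,E\ell(Y,\eta_V)$ is $O_P(\sqrt{Nq})$-accurate.

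### 3.2. An Upper Bound for Clustered Models

**Theorem 2.** *Assume (A). There is a constant $C=C(R)$ with the following property. Suppose that every $\boldsymbol\beta_V$, $V\in\mathcal M$, lies within distance $\rho$ of one of $M_0$ centers, and that an integer $r\ge2$ satisfies*

$$N\left\{C\sqrt q\left(\rho+\sqrt{q/N}\right)\right\}^{r+1}\le1 .$$

*Then, with high probability, $K(\mathcal M,1)\le1+M_0\binom{p+1+r}{r}$.*

**Remark 2.** If $p=O(\log N)$ and $\rho=o(1/\sqrt{\log N})$, we can take $r=o(\log N)$, and the bound is $M_0N^{o(1)}$. In this regime, Theorems 1 and 2 identify $1/\sqrt{\log N}$ as the scale at which population fits begin to need their own representatives.

### 3.3. The Threshold for All Submodels

**Theorem 3.** *Assume (A) with $\Sigma=I$ and $p=N^{o(1)}$. Suppose that exactly $s\ge1$ slopes are nonzero, each of absolute value at least $1/(R\sqrt s)$. Let $\mathcal M$ contain all $2^p$ models, and let $1\le\tau\le\tau_N$. Then*

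$$\frac{\log K(\mathcal M,\tau)}{\log N}-\min\left\{\frac{s}{\log_2N},\,1\right\}\longrightarrow0\quad\text{in probability.}$$

Thus compression by a power of $N$ is possible when $s\le(1-\varepsilon)\log_2N$ and impossible when $s\ge\log_2N$. Relaxing the tolerance from $1$ to $N^{1/2-\delta}$ does not change the exponent.

With correlated covariates, even a sparse true model need not help.

**Example 1.** Let $\Sigma$ have diagonal entries $1$ and off-diagonal entries $1/2$, as in the mzNormal design of [6]. Fix the intercept and finitely many nonzero slopes with nonzero sum, for instance seven slopes equal to $0.5$. Suppose that $p/\log N\to\infty$ and $p=N^{o(1)}$. We claim that the list of all models needs $N^{1-o_P(1)}$ representatives at tolerance $\tau_N$.

Let $p'$ be the number of inactive variables, $\Lambda=p'/\log N$, and $k=\lceil2\log N/\log\Lambda\rceil=o(\log N)$. Consider models consisting of $k$ inactive variables. By Lemma A1(a) and symmetry, all their population slopes equal one number $c_k$, with $|c_k|$ of order $1/k$. Hence $\operatorname{Var}(\eta_V)=c_k^2k(k+1)/2$ is bounded below, and $\operatorname{Var}(\eta_V-\eta_{V'})\ge c_k^2k/2$ whenever $|V\cap V'|\le k/2$. A greedy choice gives at least

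$$\frac{(p'/k)^k}{2^k(2ep'/k)^{k/2}}=\left(\frac{p'}{8ek}\right)^{k/2}\ge\Lambda^{k/2}\ge N$$

models with such pairwise intersections, for large $N$. Theorem 1 applies with $\theta_N$ of order $k^{-1/2}$.

## 4. Recovering the Data from Likelihood Values

### 4.1. Reconstruction

Further above the threshold, the table cannot be compressed because it essentially contains the data.

**Theorem 4.** *Fix $\nu\in(0,1/2)$ and $\varepsilon>0$. There is a constant $C_1=C_1(R,\nu)$ with the following property. Assume (A) with $\Sigma=I$, and suppose that*

$$\beta_1^*=\dots=\beta_s^*\ge\frac1{R\sqrt s}\qquad\text{for an even }s\ge C_1\log N.$$

*Write $\mathbf w_i=(x_{i1},\dots,x_{is})^T$. Let $\mathcal M$ consist of $\lceil sN^{1+\varepsilon}\rceil$ subsets of $\{1,\dots,s\}$ of size $s/2$, drawn uniformly and independently of each other and of the data.*

*Then there is a map, not depending on $\boldsymbol\beta^*$, that takes $\mathcal M$ and a table on $\mathcal M$ and returns $\hat{\mathbf w}_1,\dots,\hat{\mathbf w}_N$, such that the following holds with high probability. For every $\tau_N$-accurate table, there is a permutation $\pi$ with*

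$$\min_{\pm}\|\mathbf w_i\pm\hat{\mathbf w}_{\pi(i)}\|_2\le\nu\sqrt s\qquad\text{for at least }(1-\nu)N\text{ indices }i.$$

Since $\|\mathbf w_i\|_2\approx\sqrt s$, the parameter $\nu$ is a relative error. The errors in the table may be chosen adversarially after the data are seen.

### 4.2. Description Length and Rankings

**Corollary 1.** *Fix $B\ge1$. There is a constant $C_2=C_2(R,B)$ with the following property. Assume the model of Theorem 4 with $s\ge C_2\log N$, and let $\mathcal M_s$ contain all subsets of $\{1,\dots,s\}$ of size $s/2$. Then the probability that a $BNs$-bit code contains a $\tau_N$-accurate table on $\mathcal M_s$ tends to zero. Moreover, $K(\mathcal M_s,\tau_N)\ge cN/(s\log N)$ with high probability, for a constant $c>0$.*

**Remark 3.** The number of models in Theorem 4 is nearly optimal. A likelihood value rounded to an integer carries at most $\log_2(N+1)$ bits. The count in the proof of Corollary 1 shows that reconstruction with $\nu\le2^{-7}$ needs at least $Ns/\log_2(N+1)$ models.

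One might hope that the order of the criterion values is cheaper to preserve than the values. Call a linear order on $\mathcal M$ *correct* if the AIC is nondecreasing along it.

**Corollary 2.** *The probability that a nonrandom set of at most $2^b$ linear orders contains a correct one tends to zero in each of the following cases:*

*(a) the setting of Theorem 1, with $\varepsilon\le1/4$, $M\ge N^{1/2+2\varepsilon}$ and $b=b_N$;*

*(b) the setting of Corollary 1, with $b=BNs$.*

*The same holds for the BIC.*

## 5. Conclusions

Under the assumptions of Theorem 3, one set of representatives can compress the data by a power of $N$ and still serve all submodels when $s/\log_2N$ stays below one, and not when it reaches one. Under those of Theorem 4, an accurate table also reveals most of the records. In such regimes, a method that must evaluate arbitrary submodels accurately needs either a summary of size $N^{1-o(1)}$ or renewed access to the data, as in the second stage of [6].

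The lower bounds concern a whole table or ranking. They do not imply that the single best model is hard to identify. They are also asymptotic, with large constants, so they do not contradict the experiments in [6].

Several questions remain open. We do not know whether reconstruction is possible for all $s\ge(1+\varepsilon)\log_2N$, for unequal coefficients, or in polynomial time. Other links and the Poisson model need a separate analysis, since Lemma A2 is specific to the logistic function.

## Appendix A. Proofs and Relevant Lemmas

The positive constants $c$ and $C$ depend only on the fixed parameters and may change from line to line. Inequalities are asserted for large $N$. Standard facts on sub-Gaussian variables, Gaussian concentration and VC classes can be found in [17]. The imaginary unit is $\mathrm i$.

**Lemma A1.** *Assume (A).*

*(a) Each $\boldsymbol\beta_V$ exists, is unique, and satisfies $\|\boldsymbol\beta_V\|\le C$. The slope vectors $\mathbf b_V$ of $\boldsymbol\beta_V$ and $\mathbf b^*$ of $\boldsymbol\beta^*$ satisfy $(\Sigma\mathbf b_V)_j=\kappa_V(\Sigma\mathbf b^*)_j$ for $j\in V$, where $c\le\kappa_V\le C$.*

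*(b) There is $\rho_N=C\sqrt{q/N}$ such that the following hold with high probability. First, $|\mathbf X_i^T\boldsymbol\beta|\le C\sqrt q\,\|\boldsymbol\beta\|$ for all $i$ and $\boldsymbol\beta$. Second, for every $V$,*

$$0\le L(V)-l(\boldsymbol\beta_V)\le Cq,\tag{A1}$$

*and $l(\boldsymbol\beta)\le l(\boldsymbol\beta_V)-1$ for all $\boldsymbol\beta\in\mathcal B_V$ with $\|\boldsymbol\beta-\boldsymbol\beta_V\|=\rho_N$.*

**Proof of Lemma A1:** If $\|\mathbf v\|=1$, then $\mathbf X^T\mathbf v$ is normal with second moment one, so $P(|\mathbf X^T\mathbf v|<c_0)\le1/4$ for an absolute $c_0>0$. With Markov's inequality, for $\|\boldsymbol\beta\|\le A$,

$$P\left(|\mathbf X^T\boldsymbol\beta|\le2A,\ |\mathbf X^T\mathbf v|\ge c_0\right)\ge1/2.\tag{A2}$$

We have $-\ell(y,\eta)\ge0$ for both values of $y$, and $-\ell(y,\eta)\ge|\eta|$ for one of them. Applying (A2) to $\boldsymbol\beta^*$ gives $-E\ell(Y,\mathbf X^T\boldsymbol\beta)\ge c\|\boldsymbol\beta\|$. This function is strictly convex and equals $\log2$ at zero, which proves the first claim of (a). Gaussian integration by parts in the score equations gives the second claim, with $\kappa_V=EG'(\mathbf X^T\boldsymbol\beta^*)/EG'(\eta_V)$.

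For (b), whiten the covariates, so that $\|\cdot\|$ is Euclidean. The first claim is a chi-square tail bound.

For a unit vector $\mathbf v\in\mathcal B_V$, the variable $(Y-G(\eta_V))\mathbf X^T\mathbf v$ is centered and sub-Gaussian with an absolute constant. Take a union bound over the $2^p$ models and over $1/2$-nets of size at most $5^{p+1}$. It shows that, with high probability, the projection of $\nabla l(\boldsymbol\beta_V)$ on $\mathcal B_V$ has norm at most $C\sqrt{Nq}$ for every $V$.

The events in (A2), with $A=\max_V\|\boldsymbol\beta_V\|+1$, form a class of VC dimension $O(p)=o(N)$. With high probability each contains at least $N/4$ observations. Then $-\nabla^2l(\boldsymbol\beta)\succeq cNI$ for $\|\boldsymbol\beta\|\le A$. Consequently, for $\boldsymbol\beta\in\mathcal B_V$ at distance $d\le1$ from $\boldsymbol\beta_V$,

$$l(\boldsymbol\beta)-l(\boldsymbol\beta_V)\le C\sqrt{Nq}\,d-cNd^2 .$$

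The right side is at most $Cq$, and it is at most $-1$ at $d=\rho_N$ if the constant in $\rho_N$ is large. By concavity, the supremum over $\mathcal B_V$ is attained within distance $\rho_N$. $\square$

The next lemma is the analytic core of the paper. Part (b) says that the logistic log-likelihood retains a component of size $e^{-O(\omega)}$ at frequency $\omega$, whereas Gaussian averaging suppresses unrelated components at the rate $e^{-c\omega^2}$.

**Lemma A2.** *Let $y\in[0,1]$ be constant.*

*(a) Let $\eta$ be a real random variable, $\psi$ a complex one with $|\psi|\le1$, and $0<\epsilon<e^{-1}$. If $|E(e^{\mathrm it\eta}\psi)|\le\epsilon^2$ for all $|t|\le\log(1/\epsilon)$, then $|E\,\ell(y,\eta)\psi|\le C\epsilon(1+E\eta^2)$.*

*(b) For each $A\ge1$ there is $\xi>0$ with the following property. Let $|u|\le A$, $1/A\le a\le A$ and $\omega\ge1/\xi$. Let $Z$ have $EZ^2\le A$ and a characteristic function $\chi$ satisfying*

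$$|\chi(r)|\le Ae^{-r^2/32}\ \ \text{for }|r|\le3a\omega,\qquad|\chi(r)-e^{-r^2/2}|\le\xi\ \ \text{for }|r|\le1/\xi.$$

*Then $|E\,\ell(y,u+aZ)e^{-\mathrm i\omega aZ}|\ge2e^{-4\omega}$.*

**Proof of Lemma A2:** The logistic density $G'$ has characteristic function $\pi t/\sinh(\pi t)$. Inverting and integrating twice gives

$$\ell(y,\eta)=\left(y-\tfrac12\right)\eta-\log2-\int_0^\infty(1-\cos t\eta)\,m(t)\,dt,\qquad m(t)=\frac1{t\sinh\pi t}.\tag{A3}$$

Here $m$ is even, $m(t)\le1/(\pi t^2)$, and $\int_T^\infty m\le Ce^{-\pi T}$ for $T\ge1$.

Let $\varphi(t)=E(e^{\mathrm it\eta}\psi)$ and $0<t_0\le1$. In the linear term of (A3), replace $\eta$ by $(e^{\mathrm it_0\eta}-1)/(\mathrm it_0)$, with error at most $t_0\eta^2/2$. The integral over $(0,t_0)$ is at most $t_0\eta^2$. Therefore

$$\left|E\,\ell(y,\eta)\psi-\frac12\int_{|t|\ge t_0}\varphi(t)m(t)\,dt\right|\le Ct_0E\eta^2+\frac C{t_0}\left(|\varphi(0)|+|\varphi(t_0)|\right).\tag{A4}$$

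Part (a) follows by taking $t_0=\epsilon$ and splitting the integral at $|t|=\log(1/\epsilon)$.

For (b), we have $\varphi(t)=e^{\mathrm itu}\chi(a(t-\omega))$. Take $t_0=e^{-5\omega}$. On $[-2\omega,\omega/2]$ we have $|\varphi|\le Ae^{-c\omega^2}$. Hence the right side of (A4) is $O(e^{-5\omega})$, and so is the part of the integral outside $[\omega/2,2\omega]$. Substituting $t=\omega+v$, the remaining part equals

$$\frac{e^{-\pi\omega+\mathrm i\omega u}}{\omega}\int_{-\omega/2}^{\omega}e^{(\mathrm iu-\pi)v}\,\chi(av)\,\frac{\omega}{(\omega+v)(1-e^{-2\pi(\omega+v)})}\,dv .$$

The integrand is bounded by $3Ae^{\pi|v|-v^2/(32A^2)}$. As $\xi\to0$, the integral therefore approaches $\int_{\mathbb R}e^{(\mathrm iu-\pi)v-a^2v^2/2}dv$, uniformly over the allowed $u$, $a$, $\omega$ and $Z$. This limit has modulus

$$\frac{\sqrt{2\pi}}{a}\exp\left(\frac{\pi^2-u^2}{2a^2}\right)\ge c .$$

Thus the expectation has modulus at least $ce^{-\pi\omega}/\omega-Ce^{-5\omega}$, which exceeds $2e^{-4\omega}$ for small $\xi$. $\square$

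**Lemma A3.** *For $1\le K\le N$, there is a code of at most $CKp^2\log N$ bits such that the table of any $K$ representatives is within $2$ of some table in the code, at every model.*

**Proof of Lemma A3:** Replace $\log(1+e^\eta)$ by the maximum of $0$, $\eta$, and its tangent lines at the points $j/N$, $|j|\le N\log N$. The replacement is piecewise linear, has between $1$ and $N^2$ breakpoints, and has uniform error at most $1/N$. The resulting table $\bar L$ lies in $[-N,0]$ and satisfies $|\bar L-\tilde L|\le1$. It suffices to count the tables $\lfloor\bar L\rfloor$.

Fix $V$. Among the intercept column and the columns in $V$, keep a basis of their span, say $r$ columns. The objective is bounded above and is affine on each cell cut out by the hyperplanes on which some $\tilde{\mathbf X}_k^T\boldsymbol\beta$ equals a breakpoint. These cells contain no lines, so the supremum is attained at a vertex.

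A candidate vertex is specified by $r\le p+1$ columns and $r$ pairs consisting of a row and a breakpoint. The case $r=0$ stands for $\boldsymbol\beta=\mathbf 0$. There are at most $N^{Cp}$ candidates over all models. Then $\bar L(V)$ is the largest objective value among candidates whose columns are allowed in $V$ and whose linear system has determinant $D\ne0$.

Regard the $n=K(p+3)$ coordinates of the representatives as variables. By Cramer's rule, $D$ and $D\,\tilde{\mathbf X}_k^T\boldsymbol\beta$ are polynomials of degree at most $p+1$. The signs of at most $N^{Cp}$ such polynomials determine which candidates are nonsingular and which linear piece contains each $\tilde{\mathbf X}_k^T\boldsymbol\beta$. Once these signs are fixed, $D$ times the objective value of a candidate is a polynomial of degree at most $p+3$. The signs of at most $N^{Cp}$ further polynomials compare these values with the integers in $[-N,0]$, and so determine $\lfloor\bar L\rfloor$.

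By Warren's bound as given in [16], $P\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(8edP/n)^n$ sign patterns in $\{-,0,+\}^P$. Applying it at both stages gives at most $\exp(CKp^2\log N)$ tables. $\square$

**Proof of Theorem 1:** Whiten the covariates, so that $\mathbf x\sim N_p(\mathbf 0,I)$ and $\eta_V=u_V+\mathbf b_V^T\mathbf x$. Write $\theta=\theta_N$. The vectors $\mathbf b_V$ are bounded and $\theta$-separated.

At most $1+C/\theta$ of them lie within $\theta/4$ of the line spanned by $\mathbf b^*$, because the projections of such vectors on that line are $\theta/2$ apart. Discard them, and keep at most $N$ of the rest. We again write $M$ for the number kept, which can be taken to be at least half of the original $\min\{M,N\}$. Put

$$\omega=2\sqrt{\log N}/\theta,\qquad h=e^{-4\omega}.$$

Then $\omega\to\infty$ and $h=N^{-o(1)}$.

*Step 1: Test functions.* Let $e_V=e^{-\mathrm i\omega\mathbf b_V^T\mathbf x}$ and $f_V=\ell(Y,\eta_V)-E\ell(Y,\eta_V)$. Lemma A2(b) gives $|E\,\ell(0,\eta_V)e_V|\ge2h$.

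The component of $\mathbf b_V^T\mathbf x$ orthogonal to $\mathbf b^{*T}\mathbf x$ is a centered normal variable of variance at least $\theta^2/16$, independent of $(Y,\mathbf b^{*T}\mathbf x)$. Integrating it out gives

$$|E\,Y\eta_Ve_V|+|Ee_V|\le C\omega e^{-\omega^2\theta^2/32}=C\omega N^{-1/8}=o(h).$$

Since $\ell(Y,\eta)=Y\eta+\ell(0,\eta)$, we obtain $|Ef_Ve_V|\ge h$. Choose a complex number $c_V$ of modulus one with $c_VEf_Ve_V>0$, and let $\psi_V=\operatorname{Re}(c_Ve_V)-E\operatorname{Re}(c_Ve_V)$.

For $V\ne V'$ we have $|Ee_V\bar e_{V'}|\le e^{-\omega^2\theta^2/2}=N^{-2}$. Hence the centered vectors $\mathbf f=(f_V)$ and $\boldsymbol\psi=(\psi_V)$ in $\mathbb R^M$ satisfy

$$E\,\mathbf f^T\boldsymbol\psi\ge Mh,\qquad E\|\mathbf f\|_2^2\le CM,\qquad\|\boldsymbol\psi\|_2^2\le4M,\qquad E\boldsymbol\psi\boldsymbol\psi^T\preceq2I .$$

*Step 2: A typical event.* Let $\mathbf f_i$ and $\boldsymbol\psi_i$ be their values at observation $i$, and put $\mathbf F=\sum_i\mathbf f_i$ and $\boldsymbol\Psi=\sum_i\boldsymbol\psi_i$. Let $\mathcal E$ be the event that (A1) holds and

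$$\|\mathbf F\|_2^2,\ \|\boldsymbol\Psi\|_2^2\le NM\log N,\qquad\mathbf F^T\boldsymbol\Psi\ge\tfrac12NMh,\qquad\sum_i\boldsymbol\psi_i\boldsymbol\psi_i^T\preceq(8N\log N)I .$$

We claim that $P(\mathcal E)\to1$. The two norm bounds follow from Markov's inequality.

The sum $\sum_i\mathbf f_i^T\boldsymbol\psi_i$ has mean at least $NMh$ and variance at most $CNM^2$. The sum $\sum_{i\ne j}\mathbf f_i^T\boldsymbol\psi_j$ has mean zero and variance at most $2N^2E(\mathbf f_1^T\boldsymbol\psi_2)^2\le CN^2M$. As $M\le N$, the bound on $\mathbf F^T\boldsymbol\Psi$ fails with probability at most $C/(Mh^2)\to0$.

The last bound follows from the matrix Chernoff inequality [18]. For independent positive semidefinite $M\times M$ matrices of norm at most $H$, whose sum has mean of norm at most $\mu$, it states that the norm of the sum exceeds $x\ge e\mu$ with probability at most $M(e\mu/x)^{x/H}$. Here $H=4N$, $\mu=2N$ and $x=8N\log N$.

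*Step 3: Any fixed table is unlikely to be accurate.* Fix a table $t$, and let $\mathbf v$ have entries $t(V)-N\,E\ell(Y,\eta_V)$. Suppose that $\mathcal E$ holds and $t$ is $\tau_N$-accurate. By (A1), $\|\mathbf v-\mathbf F\|_2\le2\tau_N\sqrt M$. It follows that $\|\mathbf v\|_2^2\le4NM\log N$ and

$$\mathbf v^T\boldsymbol\Psi\ge\tfrac12NMh-2\tau_NM\sqrt{N\log N}\ge\tfrac14NMh .$$

The variables $g_i=\mathbf v^T\boldsymbol\psi_i$ are independent and centered. On the same event, $\sum_i(g_i^2+Eg_i^2)\le CN^2M\log^2N$. We now use the inequality of Bercu and Touati [19]:

$$P\Big(\sum_ig_i\ge x,\ \sum_i(g_i^2+Eg_i^2)\le W\Big)\le e^{-x^2/(2W)}\qquad(x,W>0).$$

It yields

$$P(\mathcal E\text{ holds and }t\text{ is }\tau_N\text{-accurate})\le\exp(-cMh^2/\log^2N).$$

Since $h=N^{-o(1)}$, a union bound over $2^{b_N}$ tables proves (a).

For (b), suppose that fewer than $b_N/p^2$ representatives suffice. By Lemma A3, a fixed code of at most $Cb_N\log N$ bits then contains a $(\tau_N+2)$-accurate table. Apply (a) with $\varepsilon/2$ and $\delta/2$. $\square$

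**Proof of Theorem 2:** For each observation, list the Taylor coefficients of $\boldsymbol\beta\mapsto\ell(y_i,\mathbf X_i^T\boldsymbol\beta)$ up to degree $r$ at all the centers. This is a vector of length $M_0\binom{p+1+r}{r}$. By Carathéodory's theorem, the average of these vectors is a convex combination of at most $1+M_0\binom{p+1+r}{r}$ of them. Use these observations as representatives, with the convex weights multiplied by $N$. Then $\tilde l$ and $l$ have the same Taylor polynomial of degree $r$ at each center.

By (A3) and $\sinh\pi t\ge te^t$, we have $|\partial_\eta^j\ell|\le(j-2)!$ for $j\ge2$. Work on the event of Lemma A1(b). Within distance $\rho+\rho_N$ of a center,

$$|\tilde l-l|\le\frac N3\left\{C\sqrt q\,(\rho+\rho_N)\right\}^{r+1}\le\frac13 .$$

Thus $\tilde l(\boldsymbol\beta)<\tilde l(\boldsymbol\beta_V)$ on the sphere of radius $\rho_N$ about $\boldsymbol\beta_V$ in $\mathcal B_V$. By concavity, both $l$ and $\tilde l$ attain their maxima over $\mathcal B_V$ inside that sphere. Hence $|\tilde L(V)-L(V)|\le1/3$. $\square$

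**Proof of Theorem 3:** Let $S$ be the active set. By Lemma A1(a), the slopes of $\boldsymbol\beta_V$ are $\kappa_V\beta_j^*$ for $j\in V$. In particular, $\boldsymbol\beta_V=\boldsymbol\beta_{V\cap S}$. Theorem 2 with $M_0=2^s$, $\rho=0$ and $r=2$ gives, with high probability,

$$K(\mathcal M,\tau)\le\min\left\{1+2^s\tbinom{p+3}{2},\,N\right\}.$$

For the lower bound, fix $\gamma\in(0,1/2)$ and let $H_2$ be the binary entropy function. At least $2^{s-1}$ subsets of $S$ have size at least $s/2$. A Hamming ball of radius $\gamma s$ contains at most $2^{sH_2(\gamma)}$ subsets. A greedy choice therefore gives $M\ge2^{s(1-H_2(\gamma))-1}$ such subsets at pairwise distance greater than $\gamma s$.

These models satisfy $\operatorname{Var}(\eta_V)\ge c$ and $\operatorname{Var}(\eta_V-\eta_{V'})\ge c\gamma$. Theorem 1(b) gives, with high probability,

$$K(\mathcal M,\tau)\ge\frac{\min\{M,N\}}{p^2N^{\varepsilon}}\ge\frac{\min\{2^s,N\}}{2p^2N^{\varepsilon+H_2(\gamma)}} .$$

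If $M<N^\varepsilon$, the same bound holds because $K(\mathcal M,\tau)\ge1$. Since $\varepsilon$ and $\gamma$ are arbitrary, the theorem follows. $\square$

In the rest of the appendix, $s$ is even and $\boldsymbol\sigma$ is uniform on the vectors in $\{-1,1\}^s$ with sum zero. We identify $\boldsymbol\sigma$ with the model $\{j:\sigma_j=1\}$.

**Lemma A4.** *Let $j$ and $k$ be independent and uniform on $\{1,\dots,s\}$. There is an absolute constant $C_0$ such that, for all $\mathbf v\in\mathbb R^s$,*

$$|Ee^{\mathrm i\boldsymbol\sigma^T\mathbf v}|\le C_0\exp\left\{-\tfrac s8E\sin^2(v_j-v_k)\right\}.$$

**Proof of Lemma A4:** Expanding the product verifies the classical formula [20]

$$Ee^{\mathrm i\boldsymbol\sigma^T\mathbf v}=\frac{2^s}{\binom s{s/2}}\cdot\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^s\cos(v_j+\phi)\,d\phi .$$

The prefactor is at most $C\sqrt s$. Write $s^{-1}\sum_je^{2\mathrm iv_j}=\varrho e^{\mathrm i\phi_0}$ with $0\le\varrho\le1$, and put $\vartheta=2\phi+\phi_0$. We have $1-\varrho\cos\vartheta\ge(1-\varrho)/2+(1-\cos\vartheta)/4$. By the arithmetic–geometric mean inequality,

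$$\prod_j|\cos(v_j+\phi)|\le\left(\frac{1+\varrho\cos\vartheta}2\right)^{s/2}\le e^{-s(1-\varrho)/8}\,e^{-s(1-\cos\vartheta)/16}.$$

The last factor has average at most $C/\sqrt s$. Finally, $1-\varrho\ge(1-\varrho^2)/2=E\sin^2(v_j-v_k)$. $\square$

Call $\mathbf w\in\mathbb R^s$ *$\zeta$-regular* if it satisfies the following two conditions.

- (R1) The empirical distribution of its entries is within quadratic Wasserstein distance $\zeta$ of $N(0,1)$.
- (R2) $|s^{-1}\sum_je^{2\mathrm i\mu w_j}|\le1/2$ whenever $1\le|\mu|\le s$.

Call $\mathbf w$ and $\mathbf w'$ *close* if $\min_\pm\|\mathbf w\pm\mathbf w'\|_2\le\nu\sqrt s$.

**Lemma A5.** *Let $\zeta\le\nu/400$, and let $\mathbf w$ and $\mathbf w'$ be $\zeta$-regular.*

*(a) $|Ee^{\mathrm i\mu\boldsymbol\sigma^T\mathbf w}|\le C_0e^{-s\mu^2/32}$ for $|\mu|\le1$.*

*(b) There is $\lambda_0=\lambda_0(\nu)>0$ such that, if the two vectors are not close, then*

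$$|Ee^{\mathrm i\boldsymbol\sigma^T(\mu\mathbf w'-\lambda\mathbf w)}|\le C_0e^{-s\lambda^2\nu^2/288}\qquad\text{for }0<\lambda\le\lambda_0,\ |\mu|\le s.$$

**Proof of Lemma A5:** Let $D=w_j-w_k$ and $D'=w_j'-w_k'$, with $j$ and $k$ as in Lemma A4. By (R1), on an enlarged probability space there are variables $Q$ and $Q'$, each with law $N(0,2)$, such that $\|D-Q\|_{L^2}\le2\zeta$ and $\|D'-Q'\|_{L^2}\le2\zeta$.

For $|\mu|\le1$ we have $E\sin^2(\mu Q)=(1-e^{-4\mu^2})/2\ge0.49\mu^2$. For $1\le|\mu|\le s$, (R2) gives $E\sin^2(\mu D)\ge3/8$. Hence

$$\|\sin(\mu D)\|_{L^2}\ge\tfrac12\min\{|\mu|,1\}\qquad\text{for }|\mu|\le s,\tag{A5}$$

and likewise for $D'$. Part (a) follows from Lemma A4.

For (b), by Lemma A4 it suffices to show that $\|\sin(\mu D'-\lambda D)\|_{L^2}\ge\lambda\nu/6$. We may assume that $\lambda\le1/6$.

Case (i): $|\mu|\ge6\lambda$. By (A5) and $\|D\|_{L^2}\le2$, the norm is at least $3\lambda-2\lambda=\lambda$.

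Case (ii): $|\mu|<6\lambda$. Center $\mathbf w$ and scale it to a unit vector $\mathbf e$, and define $\mathbf e'$ from $\mathbf w'$ in the same way. Condition (R1) implies $\|\mathbf w/\sqrt s-\mathbf e\|_2\le\zeta$, and similarly for $\mathbf w'$. Thus $\min_\pm\|\mathbf e\pm\mathbf e'\|_2\ge\nu/2$, which gives $1-(\mathbf e^T\mathbf e')^2\ge\nu^2/8$. Therefore

$$E(\mu D'-\lambda D)^2\ge2\lambda^2\operatorname{Var}(w_j)\left\{1-(\mathbf e^T\mathbf e')^2\right\}\ge\lambda^2\nu^2/9 .$$

The variable $\mu Q'-\lambda Q$ is within $14\lambda\zeta$ of $\mu D'-\lambda D$ in $L^2$, and its $L^6$ norm is at most $C\lambda$. Since $|\sin z-z|\le|z|^3/6$,

$$\|\sin(\mu D'-\lambda D)\|_{L^2}\ge\lambda\nu/3-28\lambda\zeta-C\lambda^3\ge\lambda\nu/6$$

for sufficiently small $\lambda_0$. $\square$

**Proof of Theorem 4:** By Lemma A1(a) and symmetry, there are $\alpha$ and $a$, with $|\alpha|\le A_0$ and $1/A_0\le a\le A_0$ for a constant $A_0=A_0(R)$, such that the population fit of every model $\boldsymbol\sigma$ at observation $i$ is

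$$u_i+a\,\boldsymbol\sigma^T\mathbf w_i/\sqrt s,\qquad u_i=\alpha+a\sum_jw_{ij}/\sqrt s .$$

A *configuration* is any tuple $\Gamma=(\mathbf w_1,\dots,\mathbf w_N,y_1,\dots,y_N,\alpha,a)$ with binary $y_i$ and with $\alpha$ and $a$ in these ranges. Define

$$F_\Gamma(\boldsymbol\sigma)=\sum_i\ell\left(y_i,\ u_i+a\,\boldsymbol\sigma^T\mathbf w_i/\sqrt s\right).$$

For the true configuration, $F_\Gamma(\boldsymbol\sigma)=l(\boldsymbol\beta_V)$, where $V$ is the model $\boldsymbol\sigma$. Expectations and norms of such functions refer to the law of $\boldsymbol\sigma$.

*Step 1: Choice of constants.* Let $A=\max\{A_0(1+2/\sqrt\nu),C_0,2\}$, and take $\xi$ from Lemma A2(b).

We use the central limit theorem for sampling without replacement [20,21]. It states that the standardized sum of a random half of $w_1,\dots,w_s$ is asymptotically standard normal if the centered entries satisfy the Lindeberg condition. That condition holds whenever their empirical laws converge to $N(0,1)$ in quadratic Wasserstein distance.

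The variable $Z=\boldsymbol\sigma^T\mathbf w/\sqrt s$ has mean zero and variance $\sum_j(w_j-\bar w)^2/(s-1)$. Hence we can fix $\zeta\le\nu/400$ such that, for all large $s$ and every $\zeta$-regular $\mathbf w$,

$$EZ^2\le2,\qquad|Ee^{\mathrm irZ}-e^{-r^2/2}|\le\xi\quad\text{for }|r|\le1/\xi.\tag{A6}$$

Put $\lambda=50\nu^{-1}\sqrt{(\log N)/s}$. We take $C_1$ large enough that $\lambda\le\min\{\lambda_0,1/3\}$.

*Step 2: Regular configurations.* Call $\Gamma$ *regular* if the following hold:

1. Every $\mathbf w_i$ is $\zeta$-regular.
2. $|\mathbf w_i^T\mathbf w_{i'}|\le s/4$ for $i\ne i'$.
3. At most $\nu N/2$ indices have $|\sum_jw_{ij}|>2\sqrt{s/\nu}$.
4. $\|F_\Gamma-EF_\Gamma\|_{L^4}\le\sqrt N\log N$.

The true configuration is regular with high probability if $C_1$ is large. Indeed, the distance in (R1) is $s^{-1/2}$-Lipschitz in $\mathbf w$ and its mean tends to zero, so (R1) fails for a given row with probability at most $e^{-s\zeta^2/8}$. Under (R1), the average in (R2) is $3$-Lipschitz in $\mu$, and its expectation is at most $e^{-2}$. Hoeffding's inequality on a grid of spacing $1/30$ bounds the additional failure probability by $Cse^{-cs}$. Condition 2 fails for a given pair with probability at most $2e^{-cs}$. A union bound handles Conditions 1 and 2.

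Condition 3 follows from the law of large numbers. For Condition 4, each $F_\Gamma(\boldsymbol\sigma)$ is a sum of $N$ independent terms with bounded fourth moments, and its mean over the data does not depend on $\boldsymbol\sigma$. Thus $\|F_\Gamma-EF_\Gamma\|_{L^4}^4$ has mean at most $CN^2$ over the data, and Markov's inequality applies.

In any regular configuration, Conditions 1 and 2 imply

$$\min_\pm\|\mathbf w_i\pm\mathbf w_{i'}\|_2>\sqrt s\qquad\text{for }i\ne i'.\tag{A7}$$

*Step 3: Different configurations have different tables.* Let $\Gamma$ and $\Gamma'$ be regular. Call $\Gamma'$ *wrong for* $\Gamma$ if more than $\nu N$ rows of $\Gamma$ are close to no row of $\Gamma'$. Suppose that this is so, and let $\Delta=F_\Gamma-F_{\Gamma'}$. Using the parameters of $\Gamma$, put

$$\omega=\lambda\sqrt s/a,\qquad h=e^{-4\omega}=N^{-o(1)},\qquad\psi_i=e^{-\mathrm i\lambda\boldsymbol\sigma^T\mathbf w_i}.$$

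By Condition 3, at least $\nu N/2$ rows $\mathbf w_i$ are close to no row of $\Gamma'$ and have $|u_i|\le A$. Fix one of them, and expand $E\Delta\psi_i$ into its $2N$ terms.

The term of row $i$ itself has modulus at least $2h$. This follows from Lemma A2(b), whose hypotheses hold by (A6) and Lemma A5(a), since $3a\omega\le\sqrt s$.

Every other term comes from a row $\mathbf w'$ that is not close to $\mathbf w_i$. Its linear predictor has the form $\eta=u'+a'\boldsymbol\sigma^T\mathbf w'/\sqrt s$, with $E\eta^2\le Cs$. For $|t|\le3\log N$, Lemma A5(b) with $\mu=ta'/\sqrt s$ gives

$$|Ee^{\mathrm it\eta}\psi_i|\le C_0N^{-2500/288}\le N^{-6}.$$

Lemma A2(a) with $\epsilon=N^{-3}$ bounds the term by $CsN^{-3}\le N^{-2}$. Hence $|E\Delta\psi_i|\ge2h-2/N\ge h$.

By (A7) and Lemma A5(b) with $\mu=\lambda$, we also have $|E\psi_i\bar\psi_{i'}|\le N^{-6}$ for $i\ne i'$. The Gram matrix of the $\psi_i$ thus has norm at most $2$, so $\sum_i|E\Delta\psi_i|^2\le2E\Delta^2$. We conclude that

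$$\|\Delta\|_{L^2}\ge\tfrac12h\sqrt{\nu N}=N^{1/2-o(1)} .$$

Condition 4 gives $\|\Delta\|_{L^4}\le\|\Delta\|_{L^2}+2\sqrt N\log N\le N^{o(1)}\|\Delta\|_{L^2}$. By the Paley–Zygmund inequality, uniformly over such pairs,

$$P\left(|\Delta(\boldsymbol\sigma)|>4\tau_N\right)\ge P\left(|\Delta(\boldsymbol\sigma)|\ge\tfrac12\|\Delta\|_{L^2}\right)\ge N^{-\varepsilon/2}.\tag{A8}$$

*Step 4: The reconstruction map.* The entries of a regular row are bounded by $2\sqrt s$. For each response vector, divide the range of the real coordinates into cubes of side $N^{-2}$, and choose one regular configuration from each cube that contains one. This gives a set $\mathcal R$ with $\log|\mathcal R|\le CNs\log N$. Since $\ell$ is $1$-Lipschitz in $\eta$, for every regular $\Gamma$ there is $\Gamma'\in\mathcal R$ with $\max|F_\Gamma-F_{\Gamma'}|\le1$.

Given a table $t$, the map returns the rows of the first $\Gamma'\in\mathcal R$ with $|F_{\Gamma'}-t|\le2\tau_N$ on $\mathcal M$. It returns zero vectors if there is none.

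Condition on data for which the true configuration $\Gamma$ is regular and (A1) holds. By (A8), except with probability at most

$$|\mathcal R|\exp(-sN^{1+\varepsilon/2})\to0,$$

every $\Gamma'\in\mathcal R$ that is wrong for $\Gamma$ has $|F_\Gamma-F_{\Gamma'}|>4\tau_N$ at some model of $\mathcal M$.

Now let $t$ be $\tau_N$-accurate. Since $Cq+1\le\tau_N$, the map finds some $\Gamma'$, and this $\Gamma'$ satisfies $|F_\Gamma-F_{\Gamma'}|\le4\tau_N$ on $\mathcal M$. So it is not wrong, and at least $(1-\nu)N$ true rows are close to a returned row. By (A7) and $\nu<1/2$, no returned row is close to two true rows. The matching therefore extends to a permutation. $\square$

**Proof of Corollary 1:** Apply Theorem 4 with $\nu=2^{-2B-5}$, and take $C_2=\max\{C_1,2\}$, so that $N\le2^s$. Draw the random list and condition on it. Each table of the code, restricted to the list, then produces fixed vectors $\hat{\mathbf w}_1,\dots,\hat{\mathbf w}_N$.

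Any ball of radius $\nu\sqrt s$ has standard Gaussian measure at most $(\nu\sqrt e)^s$. Each true row is therefore close to one of these vectors with probability at most $2N(\nu\sqrt e)^s\le2^{1-(2B+3)s}$, independently across rows. The probability that at least $N/2$ rows are close, for at least one table of the code, is at most

$$2^{BNs}\cdot2^N\cdot2^{\{1-(2B+3)s\}N/2}=2^{-3N(s-1)/2}\to0 .$$

Together with Theorem 4, this proves the first claim. The second follows from Lemma A3, applied to the first $s$ covariates, and the first claim with $\delta/2$ in place of $\delta$. $\square$

**Proof of Corollary 2:** All AIC and BIC values lie in $[0,3N]$. Divide this range into at most $4N^{1/2+\delta}$ intervals of length $\tau_N$. A correct order on $M$ models, together with the number of models in each interval, determines a $\tau_N$-accurate table. A set of $2^b$ orders thus yields a code of at most

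$$b+4N^{1/2+\delta}\log_2(M+1)$$

bits, which contains an accurate table whenever the set contains a correct order.

For (a), restrict to $\min\{M,N\}$ models and take $\delta=\varepsilon/2$. The second term is at most $b_N$, and Theorem 1(a) applies with $\varepsilon/2$. For (b), the second term is at most $Ns$, and Corollary 1 applies. Indeed, the bound in its proof still tends to zero when the code is enlarged by a factor $2^{Ns}$. $\square$

## References

1. Wang, H.; Zhu, R.; Ma, P. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* **2018**, *113*, 829–844.
2. Lin, N.; Xi, R. Aggregated estimating equation estimation. *Statistics and Its Interface* **2011**, *4*, 73–83.
3. DuMouchel, W.; Volinsky, C.; Johnson, T.; Cortes, C.; Pregibon, D. Squashing flat files flatter. In Proceedings of KDD, 1999.
4. Li, K.; Yang, J. Score-matching representative approach for big data analysis with generalized linear models. *Electronic Journal of Statistics* **2022**, *16*, 592–635.
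5. Li, K.; Wang, B. Clouded representatives and score matching for distributed quantile regression. *arXiv* **2026**, arXiv:2611.07273.
6. Zheng, D.; Li, K.; Yang, J. Response-aided score-matching representative approaches for big data analysis and model selection under generalized linear models. *Algorithms* **2024**, *17*, 456, with Supplementary Materials.
7. Huggins, J.; Adams, R.; Broderick, T. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In Proceedings of NeurIPS, 2017.
8. Munteanu, A.; Schwiegelshohn, C.; Sohler, C.; Woodruff, D. On coresets for logistic regression. In Proceedings of NeurIPS, 2018.
9. Dexter, G.; Drineas, P.; Khanna, R. The space complexity of approximating logistic loss. *arXiv* **2024**, arXiv:2412.02639.
10. Jenkinson Alvarez, R. Prediction is not a sufficient memory state. *arXiv* **2026**, arXiv:2610.13881.
11. Liberty, E.; Mitzenmacher, M.; Thaler, J.; Ullman, J. Space lower bounds for itemset frequency sketches. In Proceedings of PODS, 2016.
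12. Dinur, I.; Nissim, K. Revealing information while preserving privacy. In Proceedings of PODS, 2003.
13. Kasiviswanathan, S.; Rudelson, M.; Smith, A. The power of linear reconstruction attacks. In Proceedings of SODA, 2013.
14. Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; Vadhan, S. Robust traceability from trace amounts. In Proceedings of FOCS, 2015.
15. Fefferman, C. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* **1994**, *10*, 507–555.
16. Goldberg, P.; Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **1995**, *18*, 131–148.
17. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
18. Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **2012**, *12*, 389–434.
19. Bercu, B.; Touati, A. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* **2008**, *18*, 1848–1869.
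20. Erdős, P.; Rényi, A. On the central limit theorem for samples from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* **1959**, *4*, 49–61.
21. Hájek, J. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* **1960**, *5*, 361–374.
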